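# Minimax Regret of Market Making with Hard and Soft Inventory Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A market maker earns the spread between her quotes and bears the risk of the inventory she accumulates. Xue, Du, and Xu (2025) introduced two classes of spread-based strategies that control this risk on every price path. They showed that regret $c\sqrt{T\ln N}$ is achievable against the best of $N$ strategies from either class, where $c$ grows with the largest price jump. We find the optimal regret in their model and show that the two classes behave differently. With a hard inventory limit $R$ and spreads of up to $B$ ticks, the minimax regret for large $T$ is $\Theta(B\sqrt{\min\{B,R\}\,T})$. This rate has no logarithm, does not depend on the jump size, and is necessary even on a fixed price grid. Allowing the learner any fixed extra inventory makes the regret bounded in $T$. Against soft-constraint strategies the regret is bounded in $T$ without extra inventory, and we determine it up to an absolute constant.

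## 1 Introduction

A market maker quotes a price at which she will buy an asset and a higher price at which she will sell it. When the price oscillates, both quotes are filled and she keeps the difference. When it trends, only one side is filled and she is left with a losing position. A useful guarantee must therefore control both profit and inventory.

Stochastic control (Avellaneda and Stoikov 2008) and reinforcement learning (Spooner and Savani 2020) treat this problem under assumptions on the market. Online learning needs no such assumptions. Abernethy and Kale (2013) showed how to compete with spread-based strategies on arbitrary price paths. Xue, Du, and Xu (2025) added inventory control in two forms. A *hard-constraint* strategy never holds more than $R$ shares, long or short. A *soft-constraint* strategy shifts its quotes against its inventory at a rate $\gamma$.

Their main theorem bounds the regret against $N$ such strategies by $c\sqrt{T\ln N}$. Measure prices in ticks, let $\nabla$ bound the price jumps, and let the spreads range from $b^{\min}$ to $B$. Their constants for the two classes are

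$$c^h=9\nabla(B-b^{\min})+5\nabla\min\{2R,\nabla\},\qquad c^s=\frac{(2\nabla-b^{\min})(19\nabla-5b^{\min})}{\gamma}.$$

We keep their model, reference strategies and inventory guarantees, and ask how small the regret can be. Let $M$ be the number of price levels, and put

$$D=\min\{B,R\},\qquad \lambda=1+\ln\lceil B/D\rceil,\qquad K=(B-b^{\min})/\gamma .$$

**Theorem 1. (Informal)** *The following regrets are achievable on every price path.*

1. *Against hard-constraint strategies, with inventory limit $R$: $O(B\sqrt{DT}+\lambda DB^2)$.*
2. *Against the same strategies, with limit $R+\varepsilon$ and $0<\varepsilon\le D$: $O(\lambda D^2M/\varepsilon)$.*
3. *Against soft-constraint strategies: $O(K\min\{M,\ \nabla\sqrt T,\ B\sqrt T+K\})$.*

*For the spreads $1,\dots,B$ and large enough $T$ and $M$, the first and third bounds are optimal up to absolute constants. For small $\varepsilon/D$, the second is optimal up to the factor $\lambda$. Theorems 10–14 give the precise statements.*

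### 1.1 Contributions

i) We obtain the optimal regret under a hard limit. Each reference strategy is paired with a companion position that obeys the same limit. Large price variation then implies either that the reference strategy can be outperformed or that it trades often at the current price. Only strategies with similar spreads can do the latter simultaneously. These facts remove $\nabla$ and $\ln N$ from the rate.

ii) We show that the $\sqrt T$ growth is avoidable for soft constraints and unavoidable for hard constraints. In the hard case we quantify how extra inventory removes it.

iii) We prove matching lower bounds, valid for randomized strategies. For soft constraints we also determine the regret when the bid and ask offsets are learned separately, an extension proposed by Xue, Du, and Xu (2025).

### 1.2 Related Literature

The closest work is (Xue, Du, and Xu 2025), which builds on (Abernethy and Kale 2013). We know of no sharper published bound for these two classes. The nesting of windows and the inventory comparison in our Lemma 2, and the inventory range in our Lemma 6, come from those papers. We reprove them in the form we need.

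Another line of work studies traders with private valuations under limited feedback (Cesa-Bianchi et al. 2025; Maran and Restelli 2026; Vischi, Stradi, and Marchesi 2026). Maran, Restelli, and Stradi (2026) prove a trade-off between inventory and regret for i.i.d. valuations. Cesa-Bianchi et al. (2026) study persistent orders that are hedged on execution. These models and benchmarks differ from ours.

Several of our tools are standard. AdaHedge is due to de Rooij et al. (2014), and the form of its bound used here follows Orabona and Pál (2018). Arranging forecasters in a tree is algorithmic chaining (Cesa-Bianchi and Lugosi 1999; Cesa-Bianchi et al. 2017). The identity by which a position linear in the price earns the quadratic variation underlies (Chakraborty and Kearns 2011). The recursions in Lemma 2 are the stop operators of hysteresis theory (Brokate and Sprekels 1996).

## 2 The Model

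### 2.1 The Market Trading Framework

We take the tick size to be one. For tick size $\delta$, divide $b,\nabla,M,\gamma$ by $\delta$ and multiply the regret by $\delta$.

The prices $P_0,\dots,P_T\in\{1,\dots,M\}$ are exogenous, and the moves $x_t=P_t-P_{t-1}$ satisfy $|x_t|\le\nabla$. A strategy starts with no stock and no cash. After observing $P_t$, it may trade any real quantity at $P_t$ by a market order, and it may post limit orders for one period. Buy orders at or above $P_{t+1}$ and sell orders at or below $P_{t+1}$ are filled at their limit prices. There are no fees.

Let $h_t$ be the inventory at the end of period $t$, and let $V_t$ be cash plus $h_tP_t$. Writing $\Delta$ for the change over one period,

$$\Delta V_t=h_{t-1}x_t-\ell_t. \tag{1}$$

The *slippage* $\ell_t\ge0$ is the sum, over filled shares, of the distance between the limit price and $P_t$.

We write $\Pi_I$ for projection onto an interval $I$, and $Q=\sum_{t=2}^Tx_t^2$. Constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

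### 2.2 Reference Strategies

Fix a set $\mathbb B\subseteq\{1,\dots,\nabla\}$ of $N\ge2$ spreads, with maximum $B$ and diameter $W=B-b^{\min}$. Strategy $S(b)$ keeps a window $[a_t,a_t+b]$ and uses only limit orders. Its inventory and value are $H_t(b)$ and $V_t(b)$. Orders outside the price grid are omitted.

**Hard-Constraint Strategies.** Let $R\ge1$ be an integer. Set $a_0=P_0$ and $a_t=\Pi_{[P_t-b,P_t]}(a_{t-1})$. The strategy bids for one share at each of the $R-H_t$ prices just below its window. It offers one share at each of the $R+H_t$ prices just above.

**Soft-Constraint Strategies.** Let $0<\gamma\le1$ and $s(h)=\operatorname{sgn}(h)\lceil\gamma|h|\rceil$. Set $a_t=P_t-b-s(H_t)$. The strategy bids for one share at every price below its window and offers one share at every price above.

### 2.3 The Regret of Adaptive Strategies

The regret of a strategy is $\mathrm{reg}=\max_{b\in\mathbb B}V_T(b)-V_T$. We call a strategy *admissible* if it meets the inventory guarantee of (Xue, Du, and Xu 2025):

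$$|h_t|\le R\quad\text{(hard class)},\qquad -\frac\nabla\gamma\le h_t\le\frac{\nabla-b^{\min}}\gamma\quad\text{(soft class)}.$$

The *minimax regret* is the infimum, over admissible strategies, of the largest expected regret on a price path.

## 3 The Bounds of Gains

Learning becomes more expensive as the price varies more. This section shows that large variation also creates a surplus over the reference strategies, which offsets that expense. The appendix contains all proofs.

### 3.1 Hard-Constraint Strategies

Put $u_t(b)=P_t-a_t(b)$ and $z_t(b)=u_t(b)-H_t(b)$, so that $u_0=z_0=0$. We omit $b$ when it is fixed.

**Lemma 2.** *We have $u_t=\Pi_{[0,b]}(u_{t-1}+x_t)$ and $z_t=\Pi_{[-R,b+R]}(z_{t-1}+x_t)$. For $b<b'$, both $u_t(b')-u_t(b)$ and $z_t(b')-z_t(b)$ lie in $[0,b'-b]$. Hence $|H_t(b)-H_t(b')|\le b'-b$.*

Define the *effective move* $\hat x_t=\Delta z_t(B)$. It discards the part of a move during which every reference strategy is already at its limit. For each $b$, set

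$$d_t=|\Delta H_t|,\quad o_t=\hat x_t-\Delta z_t,\quad \hat\ell_t=\tfrac12d_t(d_t-1)+d_t|o_t|,\quad g_t=H_{t-1}\hat x_t-\hat\ell_t .$$

**Lemma 3.** *If $|h|\le R$, then $\Delta V_t(b)-hx_t\le g_t(b)-h\hat x_t$.*

**How can a surplus be earned within the same limit?** A position that leans against the price profits from oscillations. It cannot simply be added to $H_t$, which may already equal $\pm R$. We therefore center it at a point of the window that depends on the inventory, so that it points inward at both limits. Define the *companion* $\tilde H_t$ by

$$f_t=\frac{b(R-H_t)}{2R}-u_t,\qquad \tilde H_t=H_t+\frac DBf_t .$$

The *front* of period $t$ is $F_t=\{b\in\mathbb B:d_t(b)\ge1,\ o_t(b)=0\}$. For an interval $I$ of periods, let $n_I(b)$ be the number of $t\in I$ with $b\in F_t$, and put

$$\hat Q_I=\sum_{t\in I}\hat x_t^2,\qquad G_I(b)=\max\Big\{\sum_{t\in I}H_{t-1}\hat x_t,\ \sum_{t\in I}\tilde H_{t-1}\hat x_t\Big\}-\sum_{t\in I}g_t\ \ge0 .$$

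**Lemma 4.** *We have $|\tilde H_t(b)|\le R$ and $|\tilde H_t(b)-\tilde H_t(b')|\le2|b-b'|$. For every $b$ and $I$,*

$$\hat Q_I\le\frac{18B^2}{D}\big(G_I(b)+n_I(b)+D\big).$$

**Lemma 5.** *In all but at most $R$ periods, any two elements of $F_t$ differ by less than $2R$.*

### 3.2 Soft-Constraint Strategies

**Lemma 6.** *For integers $0\le b<b'$, we have $0\le H_t(b)-H_t(b')\le2(b'-b)/\gamma$. If all moves have size at most an integer $X\ge b$, then*

$$-\lfloor X/\gamma\rfloor\le H_t(b)\le\lfloor(X-b)/\gamma\rfloor,$$

*and the window of $S(b)$ lies in $[P_t-X,P_t+X]$.*

For this class, the companion removes half of the inventory outside a fixed interval:

$$e_t=H_t-\Pi_{[-\lfloor B/\gamma\rfloor,\,0]}(H_t),\qquad \tilde H_t=H_t-\tfrac12e_t .$$

**Lemma 7.** *For every $b\in\mathbb B$,*

$$\sum_{t=1}^T\tilde H_{t-1}(b)x_t\ \ge\ V_T(b)+\frac16\sum_{t=1}^T(|x_t|-B-1)_+^2 .$$

## 4 The Regret Bounds of Adaptive Strategies

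### 4.1 The Adaptive Strategies

AdaHedge is exponential weighting with a self-tuned learning rate; its definition is recalled in the proof of Lemma 8.

The *tree* on a set of spreads splits the set at the midpoint of its range and repeats until only singletons remain. Each inner node runs AdaHedge on its two children, and its gain is the weighted mean of theirs.

**Lemma 8.** *(a) Suppose the gains of $m$ experts in period $t$ differ by at most $\rho_t$. Then AdaHedge has regret at most $\sqrt{(4+\ln m)\sum_t\rho_t^2}$.*

*(b) Suppose the gains in period $t$ are $L_t$-Lipschitz in $b$ on a set of diameter $w$. Then the tree has regret at most $\frac92w\sqrt{\sum_tL_t^2}$.*

The *$\varepsilon$-overlay* is the position $\varepsilon(M-P_t)/M\in[0,\varepsilon]$, held at the end of each period $t\ge1$.

**Lemma 9.** *The $\varepsilon$-overlay earns at least $\varepsilon Q/(2M)-\varepsilon M/2$.*

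In the next two algorithms the experts are positions. An expert's gain is its position times the stated move, and each forecaster outputs the weighted mean of its experts' positions. The final output is held by market orders.

**Algorithm 1 (hard class).** Hold nothing in period 1. The *blocks* are the nonempty sets $\mathbb B\cap((j-1)D,jD]$. Starting in period 2, run epochs $k=0,1,\dots$ as follows.

1. Call a block *active* if $k\ge1$ and it met $F_t$ in at least $2^{k-1}D$ periods of epoch $k-1$.
2. Restart all forecasters, and run them on the moves $\hat x_t$.
3. For each block, run one tree on the positions $H(b)$ and one on $\tilde H(b)$.
4. Run one AdaHedge on all trees and a second on the trees of active blocks. Combine these two by a third AdaHedge and hold its output. If no block is active, hold the output of the first.
5. If $R<B$, end the epoch as soon as its sum of $\hat x_t^2$ reaches $54\cdot2^kB^2$. If $R\ge B$, never end it.

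**Algorithm 2 (soft class).** Run the tree on the positions $\tilde H(b)$, $b\in\mathbb B$, with the moves $x_t$, and hold its output.

Both algorithms are deterministic, take $O(N)$ operations per period, and do not need to know $T$.

### 4.2 The Regret Bounds

**Adaptive Market Making on Hard-Constraint Strategies.**

**Theorem 10.** *(a) Algorithm 1 is admissible and has regret $O(B\sqrt{DT}+\lambda DB^2)$.*

*(b) An admissible strategy that posts convex combinations of the reference quotes achieves regret at most $\frac92W\nabla\sqrt T$.*

**Theorem 11.** *Let $0<\varepsilon\le D$. Run Algorithm 1 without ever ending epoch 0, and add the $\varepsilon$-overlay. Then $-R\le h_t\le R+\varepsilon$, and the regret is at most $163\lambda D^2M/\varepsilon$ for every $T$.*

**Adaptive Market Making on Soft-Constraint Strategies.**

**Theorem 12.** *Algorithm 2 is admissible and has regret at most*

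$$\min\big\{9K\nabla\sqrt T,\ \ 9K(B+1)\sqrt T+122K^2\big\}.$$

*With the $(K/2)$-overlay added, it remains admissible and has regret at most $82KM$ for every $T$.*

Since $N\ge2$, the bounds of (Xue, Du, and Xu 2025) are at least $7W\nabla\sqrt T$ and $23K\nabla\sqrt T$. Theorems 10(b) and 12 therefore improve them for every horizon and all parameter values, constants included.

## 5 The Lower Bounds

In this section $\mathbb B=\{1,\dots,B\}$ with $12\le B\le\nabla$. Strategies may randomize and may use both types of order.

**Theorem 13.** *There is an absolute constant $c>0$ with the following property. Let $M\ge2(B+R)+1$, $T\ge32D$ and $0\le\varepsilon\le cD$. Every strategy with $|h_t|\le R+\varepsilon$ has, on some price path, expected regret at least*

$$c\min\big\{B\sqrt{DT},\ D^2M/\varepsilon\big\}$$

*against the hard class. For $\varepsilon=0$ the second term is infinite.*

On any such grid, the minimax regret of the hard class is therefore $\Theta(B\sqrt{DT})$ for all $T\ge\lambda^2DB^2$.

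**Theorem 14.** *There is an absolute constant $C$ such that, whenever $\min\{M,B\sqrt T\}\ge CB/\sqrt\gamma$, the minimax regret of the soft class is*

$$\Theta\big(K\min\{M,\ \nabla\sqrt T,\ B\sqrt T+K\}\big).$$

*The lower bound holds whatever finite inventory limit the learner is given.*

**Corollary 15.** *Enlarge the soft class to all windows $[P_t-\alpha-s(H_t),\ P_t+\beta-s(H_t)]$ with $\alpha,\beta\in\{0,\dots,B\}$, and allow $|h_t|\le2\nabla/\gamma$. Under the condition of Theorem 14, the minimax regret has the same order.*

## 6 Conclusions

The two forms of inventory control lead to different learning problems. On a fixed grid, a hard limit shared by the learner forces regret of order $\sqrt T$, while soft constraints permit bounded regret.

Some questions remain. We have not determined the hard-class regret for $T<\lambda^2DB^2$. Theorems 11 and 13 differ by the factor $\lambda$, which equals one when $R\ge B$. The absolute constants are not optimized. Finally, the strategies that attain the optimal rates trade only by market orders, which are free in this model. The optimal rates with transaction costs are open.

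## References

Abernethy, J.; and Kale, S. 2013. Adaptive market making via online learning. *NeurIPS* 26.

Avellaneda, M.; and Stoikov, S. 2008. High-frequency trading in a limit order book. *Quantitative Finance*, 8(3): 217–224.

Brokate, M.; and Sprekels, J. 1996. *Hysteresis and Phase Transitions*. Springer.

Cesa-Bianchi, N.; Cesari, T.; Colomboni, R.; Foscari, L.; and Pathak, V. 2025. Market making without regret. *COLT*, 799–837.

Cesa-Bianchi, N.; Cesari, T.; Colomboni, R.; Foscari, L.; and Pathak, V. 2026. Regret bounds for market making with persistent orders. arXiv:2611.06159.

Cesa-Bianchi, N.; Gaillard, P.; Gentile, C.; and Gerchinovitz, S. 2017. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*.

Cesa-Bianchi, N.; and Lugosi, G. 1999. On prediction of individual sequences. *Annals of Statistics*, 27(6): 1865–1895.

Chakraborty, T.; and Kearns, M. 2011. Market making and mean reversion. *ACM EC*, 307–314.

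de Rooij, S.; van Erven, T.; Grünwald, P. D.; and Koolen, W. M. 2014. Follow the leader if you can, hedge if you must. *JMLR*, 15: 1281–1316.

Maran, D.; and Restelli, M. 2026. Online market making and the value of observing the order book. *COLT*, 4969–4998.

Maran, D.; Restelli, M.; and Stradi, F. E. 2026. No-regret revenue maximization in sequential market making under inventory constraints. arXiv:2610.24562.

Orabona, F.; and Pál, D. 2018. Scale-free online learning. *Theoretical Computer Science*, 716: 50–69.

Spooner, T.; and Savani, R. 2020. Robust market making via adversarial reinforcement learning. *IJCAI*, 4590–4596.

Vischi, M. E.; Stradi, F. E.; and Marchesi, A. 2026. Optimal regret for online market making with limit order book. arXiv:2610.09691.

Xue, S.; Du, Y.; and Xu, L. 2025. Adaptive market making with inventory constraints via online learning. *AAAI*, 39(20).

## Appendix

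### A Proofs for Section 3

**Proof of Lemma 2.** A rise of $x$ ticks produces the same trades and the same window as $x$ rises of one tick. Each such tick does exactly one of the following:

- it raises $u$, if $u<b$;
- it sells one share, if $u=b$ and $H>-R$;
- it changes neither $u$ nor $H$, in which case we call it *idle*.

The first two cases raise $z$ by one, and the third occurs exactly when $z=b+R$. Falls are symmetric. This proves the recursions.

The map $(p,q,y)\mapsto\Pi_{[p,q]}(y)$ is nondecreasing in each argument and commutes with a common translation. The comparisons follow by induction. The last claim follows from $H=u-z$. □

**Proof of Lemma 3.** By symmetry, let $x_t\ge0$. Of the first $\hat x_t$ ticks, $\Delta u_t$ raise $u$, the next $d_t$ sell a share, and the last $o_t$ are idle. The gain over these ticks is $g_t$.

If further ticks remain, then $z(B)=B+R$. Lemma 2, applied tick by tick, gives $z(b)=b+R$, so $S(b)$ holds $-R$ during those ticks. Therefore

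$$\Delta V_t(b)-hx_t=g_t-h\hat x_t-(R+h)(x_t-\hat x_t)\le g_t-h\hat x_t .\qquad\square$$

**Proof of Lemma 4.** Let $\kappa=D/B$. Since $0\le u_t\le b$,

$$-\frac{b(R+H_t)}{2R}\le f_t\le\frac{b(R-H_t)}{2R}. \tag{2}$$

Thus $|f_t|\le b$, and $\kappa b\le R$ gives $|\tilde H_t|\le R$.

Next, write $\tilde H=(1-\frac{\kappa b}{2R})H+\kappa(\frac b2-u)$. When $b$ increases by $j$, Lemma 2 shows that the first term changes by at most $j+\kappa j/2$ and the second by at most $\kappa j/2$. This proves the Lipschitz bound.

All sums below are over $I$. Let $\Lambda=\sum\hat\ell_t$ and $U=\sum d_t$. We bound $\sum f_{t-1}\hat x_t$ using the three parts of

$$\hat x_t=\Delta u_t-\Delta H_t+o_t .$$

For the first part, put $f'=f_{t-1}-\Delta u_t$. Then $|f'|\le b$ and $|f'-f_t|=bd_t/(2R)$, so

$$2f_{t-1}\Delta u_t=(\Delta u_t)^2+f_{t-1}^2-f'^2\ge(\Delta u_t)^2+f_{t-1}^2-f_t^2-B^2d_t/R .$$

For the second part, $-f_{t-1}\Delta H_t\ge-Bd_t$.

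For the third part, $o_t>0$ implies $d_t=R+H_{t-1}$, and $o_t<0$ implies $d_t=R-H_{t-1}$. Hence (2) gives $\kappa f_{t-1}o_t\ge-\frac12d_t|o_t|\ge-\frac12\hat\ell_t$.

Summing, and using $\kappa B=D\le\min\{B,R\}$, we obtain

$$G_I\ge\Lambda+\kappa\sum f_{t-1}\hat x_t\ge\frac\Lambda2+\frac\kappa2\sum(\Delta u_t)^2-\frac{DB}2-\frac32BU. \tag{3}$$

Now group the nonzero $o_t$ into maximal runs of equal sign. Since $o_t$ is the increment of $z_t(B)-z_t(b)\in[0,B]$, each run contributes at most $B^2$ to $\sum o_t^2$. From the last period of one run to the first period of the next, the inventory passes from one limit to the other. So there are at most $1+U/(2R)$ runs. Also $\sum d_t^2\le2\Lambda+U$. Therefore

$$\sum(\Delta u_t)^2\ge\frac{\hat Q_I}3-2\Lambda-U-B^2\Big(1+\frac U{2R}\Big).$$

Substituting into (3) and using $B\ge2$ gives

$$\frac{D\hat Q_I}{6B}\le G_I+\frac\Lambda2+DB+2BU .$$

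Finally, $d_t\le\hat\ell_t+1$ when $b\in F_t$, and $d_t\le\hat\ell_t$ otherwise. Thus $U\le\Lambda+n_I$. Since $\Lambda\le G_I$, the right side is at most $3B(G_I+n_I+D)$. □

**Proof of Lemma 5.** Suppose $b,b'\in F_t$ and $b'\ge b+2R$.

If the price rises, then

$$b'-u_{t-1}(b')<\hat x_t\le b+R-z_{t-1}(b).$$

The two outer quantities follow projected recursions driven by $-x$. Their intervals are $[0,b']\supseteq[0,b+2R]$, and their initial values are $b'\ge b+R$. By monotonicity the first is never smaller than the second, a contradiction.

So the price falls, and

$$u_{t-1}(b')<|\hat x_t|\le z_{t-1}(b)+R .$$

By the same monotonicity, the inequality $u_\tau(b')\ge z_\tau(b)+R$ persists once it holds. It therefore fails for all $\tau<t$. In particular, $u_\tau(b')<b'$ and $z_\tau(b)>-R$ for all $\tau<t$.

The first fact shows that the window of $S(b')$ has never moved up. Since $S(b')$ buys in period $t$, the price $P_t$ is a new strict minimum. The second fact shows that $z(b)$ has never been projected upward, so $P_\tau-P_0\ge z_\tau(b)>-R$ for all $\tau<t$. At most $R$ periods set a new minimum while the previous minimum exceeds $P_0-R$. □

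**Proof of Lemma 6.** Counting the filled orders gives $H_t=\Psi_b(H_{t-1})$, where

$$\Psi_b(h)=h-P_t+\Pi_{[0,M+1]}\Big(\Pi_{[P_{t-1}-b-s(h),\,P_{t-1}-s(h)]}(P_t)\Big). \tag{4}$$

The outer projection accounts for the ends of the grid. Since $s(h+1)-s(h)\in\{0,1\}$, the map is nondecreasing in the integer $h$. It is nonincreasing in $b$. Hence $H_t(b)\ge H_t(b')$.

Let $j=\lceil(b'-b)/\gamma\rceil\le2(b'-b)/\gamma$. Then $s(h+j)-s(h)\ge b'-b$ for every $h$. Comparing both edges of the windows gives $\Psi_b(h+j)\le\Psi_{b'}(h)+j$. By induction, $H_t(b)\le H_t(b')+j$.

For integers $i\ge0$ we have $s(\pm\lfloor i/\gamma\rfloor)=\pm i$. A move of size at most $X$ therefore causes no purchase at inventory $\lfloor(X-b)/\gamma\rfloor$ and no sale at inventory $-\lfloor X/\gamma\rfloor$. Monotonicity keeps $H_t$ between these values. Thus $-X\le s(H_t)\le X-b$, which locates the window. □

**Proof of Lemma 7.** Let $\phi(i)=|i|(|i|-1)/2$. Filled orders lie at distances $0,1,\dots,|\Delta H_t|-1$ from $P_t$, so $\ell_t=\phi(\Delta H_t)$.

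Put $y_t=x_t+\Delta H_t$. By (4), $y_t$ is the projection of a point of $[-b-s(H_{t-1}),-s(H_{t-1})]$ onto an interval containing $[-1,1]$. Write $e=e_{t-1}$. There are three cases.

- If $e=0$, then $-B\le s(H_{t-1})\le0$, so $|y_t|\le B$.
- If $e>0$, then $1\le s(H_{t-1})\le e$, so $-B-e\le y_t\le-1$.
- If $e<0$, then $B+1\le-s(H_{t-1})\le B+|e|$, so $1\le y_t\le B+|e|$.

In every case,

$$-ex_t=e\,\Delta H_t+|e||y_t|\qquad\text{and}\qquad |e|(|y_t|-1)\ge(|y_t|-B)_+^2 .$$

Since $|e_t|$ is a distance to an interval, $|e_t|\le|e+\Delta H_t|$. Expanding $\phi$ gives

$$\phi(e_t)\le\phi(e+\Delta H_t)\le\phi(e)+\ell_t+e\,\Delta H_t+|e| .$$

Together these yield $\ell_t-e_{t-1}x_t\ge\phi(e_t)-\phi(e_{t-1})+(|y_t|-B)_+^2$. We sum over $t$, using $\phi(e_0)=0\le\phi(e_T)$ and $\ell_t\ge\frac12(|\Delta H_t|-1)_+^2$:

$$\sum_t\tilde H_{t-1}x_t-V_T(b)=\sum_t\Big(\ell_t-\frac12e_{t-1}x_t\Big)\ge\sum_t\Big(\frac14(|\Delta H_t|-1)_+^2+\frac12(|y_t|-B)_+^2\Big).$$

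The claim follows from $|x_t|\le|\Delta H_t|+|y_t|$ and $(p+q)^2\le6(p^2/4+q^2/2)$. □

### B Proofs for Section 4

**Proof of Lemma 8.** (a) Assume $m\ge2$. Let $S_t$ be the vector of cumulative gains, and put

$$\Phi_\eta(S)=\frac1\eta\ln\Big(\frac1m\sum_ie^{\eta S(i)}\Big),\qquad \Phi_\infty(S)=\max_iS(i).$$

AdaHedge uses weights $w_t(i)\propto e^{\eta_tS_{t-1}(i)}$ with $\eta_t=\ln m/A_{t-1}$, where $A_t=\sum_{\tau\le t}\theta_\tau$ and

$$\theta_t=\Phi_{\eta_t}(S_t)-\Phi_{\eta_t}(S_{t-1})-\langle w_t,S_t-S_{t-1}\rangle .$$

When $\eta_t=\infty$, the weights are uniform on the leaders.

We have $0\le\theta_t\le\rho_t$, and Hoeffding's lemma gives $A_{t-1}\theta_t\le\rho_t^2(\ln m)/8$. Hence

$$A_T^2=\sum_t(2A_{t-1}\theta_t+\theta_t^2)\le\big(1+\tfrac14\ln m\big)\sum_t\rho_t^2 .$$

The function $\Phi_\eta$ is nondecreasing in $\eta$, and $\eta_t$ is nonincreasing. By telescoping, the total gain plus $A_T$ is at least $\Phi_{\eta_{T+1}}(S_T)\ge\max_iS_T(i)-A_T$. The regret is thus at most $2A_T$.

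(b) A node at depth $i$ covers a set of diameter at most $2^{-i}w$. The gains of its children therefore differ by at most $2^{-i}wL_t$. Sum (a) along the path from the root to $b$, and use $2\sqrt{4+\ln2}<\frac92$. □

**Proof of Lemma 9.** With $p_t=M-P_t$, we have $2p_{t-1}x_t=x_t^2+p_{t-1}^2-p_t^2$. Sum over $t\ge2$. □

**Proof of Theorem 10.** (a) Every output is a convex combination of positions in $[-R,R]$, so the algorithm is admissible. No reference strategy has a positive gain in period 1.

The outputs of any two trees differ by at most $2D$. This is clear if $R<B$. If $R\ge B$, there is only one block, and its two trees differ by at most $W+B\le2D$.

Fix $b$ and an epoch $I$, possibly unfinished. By Lemmas 2, 4 and 8, the regret on the moves $\hat x_t$ against either $H(b)$ or $\tilde H(b)$ is at most

$$D\sqrt{\hat Q_I}\,\Big(9+2\sqrt{4+\ln 2m}+2\sqrt{4+\ln2}\Big).$$

Here $m$ may always be taken to be the number $J\le\lceil B/D\rceil$ of blocks. If the block of $b$ is active, $m$ may instead be the number of active blocks. By Lemma 3,

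$$\sum_{t\in I}\big(\Delta V_t(b)-h_{t-1}x_t\big)\le18D\sqrt{(1+\ln m)\hat Q_I}-G_I(b). \tag{5}$$

Suppose first that $R\ge B$. There is one epoch and $m=1$. By Lemma 4, the right side of (5) is at most

$$77B\sqrt{D(G_I+T+D)}-G_I=O(B\sqrt{DT}+DB^2).$$

Now let $R<B$, so that $D=R$. Then $|\hat x_t|\le B+2R<3B$, so epoch $k$ has $\hat Q_I\le64\cdot2^kB^2$. The first term of (5), which we call the cost of the epoch, is at most $144DB\sqrt{2^k(1+\ln m)}$. Epoch 0 costs $O(DB\sqrt\lambda)$. We divide the other epochs into two groups.

*Epochs in which the block of $b$ is inactive.* The previous epoch $I'$ is complete and has $n_{I'}(b)<2^{k-1}D$. Lemma 4 gives

$$G_{I'}(b)\ge3\cdot2^{k-1}D-D-n_{I'}(b)\ge2^{k-1}D .$$

Charge the cost of epoch $k$ against this surplus; each surplus is used at most once. The net cost is at most $144DB\sqrt{2^k\lambda}-2^{k-1}D$. This is positive only if $2^{k/2}<288B\sqrt\lambda$, so these epochs contribute $O(\lambda DB^2)$ in total.

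*Epochs in which the block of $b$ is active.* By Lemma 5, $F_t$ meets at most three blocks, except in at most $R$ periods. The number of pairs of a period $t$ and a block meeting $F_t$ is therefore at most $3T+R(J-1)\le3T+B$. So the number of active blocks in epoch $k$ lies between $1$ and

$$m_k=\frac{3T+B}{2^{k-1}D}.$$

The cost of the epoch is at most

$$144B\sqrt{2D(3T+B)}\,\sqrt{(1+\ln m_k)/m_k}.$$

The numbers $m_k\ge1$ lie in a geometric progression of ratio $1/2$, so the last factors have a bounded sum. These epochs contribute $O(B\sqrt{DT}+DB^2)$.

(b) The gain $\Delta V_t(b)$ is a sum over $|x_t|$ ticks of the inventory before the tick times $\pm1$. By Lemma 2 it is $|x_t|$-Lipschitz in $b$. Run the tree on these gains, and let $w_t$ be its weights on $\mathbb B$.

Before period $t$, move to inventory $\sum_bw_t(b)H_{t-1}(b)$ and post the $w_t$-mixture of the reference quotes. The gain is $\sum_bw_t(b)\Delta V_t(b)$, and the inventory stays in $[-R,R]$. Lemma 8(b) completes the proof. □

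**Proof of Theorem 11.** By (5), Lemma 9 and $|\hat x_t|\le|x_t|$,

$$\mathrm{reg}\le18D\sqrt{\lambda Q}-\frac{\varepsilon Q}{2M}+\frac{\varepsilon M}2\le\frac{162\lambda D^2M}\varepsilon+\frac{\varepsilon M}2\le\frac{163\lambda D^2M}\varepsilon .\qquad\square$$

**Proof of Theorem 12.** By Lemma 6, every companion lies in $[-\nabla/\gamma,\ (\nabla-b^{\min})/(2\gamma)]$. Since $K\le(\nabla-b^{\min})/\gamma$, both strategies are admissible.

The companion is a 1-Lipschitz function of $H_t$, so it is $(2/\gamma)$-Lipschitz in $b$. It vanishes at $t=0$. Let $Y^2=\sum_t(|x_t|-B-1)_+^2$. Lemmas 7 and 8 give

$$\mathrm{reg}\le9K\sqrt Q-Y^2/6 .$$

For the first claim, use $\sqrt Q\le\nabla\sqrt T$, or use $\sqrt Q\le(B+1)\sqrt T+Y$ and maximize over $Y$. With the overlay, Lemma 9 gives

$$\mathrm{reg}\le9K\sqrt Q-\frac{KQ}{4M}+\frac{KM}4\le82KM .\qquad\square$$

### C Proofs for Section 5

Each lower bound uses a random price path that is independent of the learner. A lower bound on the expected regret then holds for some fixed path.

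**Lemma 16.** *Let $Z$ be a sum of $n$ martingale differences, each bounded in absolute value by $L$. Then $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(4nL^2)$.*

*Proof.* Integrating the Azuma–Hoeffding bound $\Pr(|Z|\ge y)\le2e^{-y^2/(2nL^2)}$ gives $\mathbb EZ^4\le16n^2L^4$. Hölder's inequality gives $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$. □

**Proof of Theorem 13.** Let $\sigma=\lfloor B/12\rfloor\ge B/24$, $b=6\sigma$, $b'=12\sigma$ and $P_0=\lceil M/2\rceil$. Primed quantities refer to $S(b')$.

The inequalities $z'_t+R\le P_t-1$ and $b'+R-z'_t\le M-P_t$ hold initially, and the recursion of Lemma 2 preserves them. Hence at price $M$ both strategies hold $-R$ and $u'=b'$. At price $1$ both hold $R$ and $u'=0$.

*The price process.* The price will always be at an edge of the window of $S(b)$. Its *direction* is up if $u=b$ and down if $u=0$. Let $v\in\{0,\dots,\sigma\}$ be the largest step in that direction that stays in the grid and causes no slippage to either strategy. A unit step has no slippage, so $v=0$ only at an end of the grid.

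With probability $b/(b+v)$ the price *advances* by $v$. Otherwise it *reverses*, moving $b$ ticks the other way. If $v=0$, we instead force a reversal. A reversal crosses the window of $S(b)$, which lies inside both the grid and the window of $S(b')$. It causes no trade.

A *leg* is a run of advances in one direction. Divide time into *trials*. A trial ends at its second reversal, or as soon as its advances total at least $20\sigma$. The price travels at most $33\sigma\le3B$ ticks in a trial, so the trial lasts at most $3B$ periods.

An advance shorter than $\sigma$ either fills an order or reaches an end of the grid. A trial has at most two legs, and each strategy trades at most $2R$ shares per leg. So a trial also lasts at most $20+(8R+2)+2\le32R$ periods. We run $n\le T/(32D)$ trials and then hold the price constant.

*The drift.* Let $\mu_t$ be the conditional mean of $x_t$, and let $\mu=\mathbb E\sum_t|\mu_t|$. The drift vanishes except at forced reversals. At those times both strategies hold $R\operatorname{sgn}\mu_t$.

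Both strategies therefore have expected value $R\mu$, and $Z_t=V_t(b)-V_t(b')$ is a martingale. By (1), the learner has expected value at most $(R+\varepsilon)\mu$. Hence

$$\mathbb E\,\mathrm{reg}\ge\tfrac12\mathbb E|Z_T|-\varepsilon\mu. \tag{6}$$

Put $p_t=P_t-(M+1)/2$. Then $2p_{t-1}\mu_t=-(M-1)|\mu_t|$ and $p_T^2\ge p_0^2$. Summing the increments of $p_t^2$ gives $(M-1)\mu\le\mathbb E\sum_tx_t^2\le9nB^2$. Thus $\mu\le10nB^2/M$.

*Where a leg ends.* Fix a state and $0\le y_0\le12\sigma$. We claim that, with probability at least $q=e^{-7/3}/7$, the next reversal occurs either after a distance in $[y_0,y_0+2\sigma)$ or earlier at an end of the grid.

The positions visited in the absence of a reversal form a deterministic sequence. One at distance $y\le14\sigma$ is reached with probability $\prod b/(b+v)\ge e^{-y/b}\ge e^{-7/3}$. This proves the claim if the sequence meets a forced reversal before distance $y_0+2\sigma$. Otherwise the advances made from positions in the stated range total at least $\sigma$. Once the range is reached, a reversal occurs in it with probability at least $1-b/(b+\sigma)=1/7$.

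*The variance.* By symmetry, consider a trial that starts upward. Apply the claim with $y_0=12\sigma$. On the resulting event, $u'=b'$ just before the first reversal. At that moment one of two cases holds.

- Both strategies hold $-R$.
- Otherwise the leg had length at least $12\sigma$, and its last $6\sigma$ ticks pushed both windows. This forces $2R>6\sigma$, and so $R-H\ge\min\{2R,12\sigma\}\ge6\sigma$.

After the reversal, $u=0$ and $u'=6\sigma$. A further descent of $y<6\sigma$ ticks leaves $H'$ unchanged and does not reach price $1$. The difference $H-H'$ then equals $\min\{y,2R\}$ in the first case, and a constant plus $y$ in the second. In both cases, $|H-H'|\ge\min\{\sigma,R\}\ge D/24$ throughout one of the ranges $y\in[0,2\sigma)$ and $y\in[4\sigma,6\sigma)$.

Apply the claim to that range. With probability at least $q^2$, the trial contains a reversal that changes $Z$ by at least $bD/24\ge DB/96$. Martingale differences are orthogonal, so $\mathbb EZ_T^2\ge nq^2(DB/96)^2$. Each trial changes $Z$ by at most $2D\cdot3B$. Lemma 16, applied to the trials, and (6) give

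$$\mathbb E\,\mathrm{reg}\ge c_1DB\sqrt n-10\varepsilon nB^2/M$$

for an absolute constant $c_1>0$. Choose

$$n=\Big\lfloor\min\Big\{\frac T{32D},\ \Big(\frac{c_1DM}{20\varepsilon B}\Big)^2\Big\}\Big\rfloor .$$

If $\varepsilon\le c_1D/20$, then $n\ge1$ and $\mathbb E\,\mathrm{reg}\ge\frac12c_1DB\sqrt n$. This proves the theorem. □

**Proof of Theorem 14.** The upper bound follows by choosing the better strategy in Theorem 12.

*A common construction.* The price starts at $\lceil M/2\rceil$. It first makes a fair preliminary walk, possibly empty, that stays within $M/8$ of the start. A main phase of $n$ independent fair steps $\pm X$ follows, with $X\sqrt n\le M/200$. This phase stops early if the price moves $M/8$ from where the phase began. Afterwards the price is constant.

In both cases below, the two relevant windows stay within $\max\{X,B\}$ of the price. For large $C$ they stay inside the grid, so the outer projection in (4) has no effect.

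For two spreads $b<b'$, let $\Gamma_t=H_t(b)-H_t(b')\in[0,2K]$, and let $\Lambda$ be their combined slippage. We will verify the following condition for the unstopped walk on an unbounded grid:

$$\mathbb E\,\Gamma_{t-1}\ge K/96\quad\text{in at least } n/3 \text{ periods } t \text{ of the main phase.} \tag{7}$$

By Kolmogorov's inequality, early stopping has probability at most $64X^2n/M^2\le1/625$. In the periods of (7), the expectation restricted to the event that the walk is still running is therefore at least $K/192$.

Let $Z=\sum_t\Gamma_{t-1}x_t$, and let $Z^{\rm main}$ be the part from the main phase. Then $\mathbb E(Z^{\rm main})^2\ge\frac n3(KX/192)^2$, and each increment is at most $2KX$ in size. Lemma 16 gives $\mathbb E|Z^{\rm main}|=\Omega(KX\sqrt n)$. Jensen's inequality gives $\mathbb E|Z-Z^{\rm main}|\le\mathbb E|Z|$, so $\mathbb E|Z|\ge\frac12\mathbb E|Z^{\rm main}|$.

The price is a martingale, so by (1) the learner has expected value at most zero. For an absolute constant $c_2>0$,

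$$\mathbb E\,\mathrm{reg}\ge\tfrac12\mathbb E|Z|-\mathbb E\Lambda\ge c_2KX\sqrt n-\mathbb E\Lambda. \tag{8}$$

Put $L=\min\{M,B\sqrt T\}$. The minimum in the theorem is at most $L+K$. Fix a large absolute constant $C_1$, and then take $C$ large in terms of $C_1$.

*Case 1: $L\ge C_1K$.* Let $\sigma=\lfloor B/12\rfloor$, $b=4\sigma$, $b'=12\sigma$ and $m=\lceil6/\gamma\rceil$. The preliminary walk has $2m$ steps $\pm6\sigma$. The main phase has $X=2\sigma$ and $n=\lfloor(L/(200B))^2\rfloor$. For large $C_1$, we have $n\ge4m$, $2m+n\le T$ and $12m\sigma\le M/8$.

For an even spread $\beta$, the inventory $h_\beta=-\lfloor\beta/(2\gamma)\rfloor$ centers the window at the price. It is a fixed point of (4) under moves of size at most $\beta/2$. Under such moves, $S(\beta)$ only sells when above $h_\beta$ and only buys when below. By monotonicity it never crosses $h_\beta$.

A move of size $\beta/2$ in the appropriate direction trades $|s(H)+\beta/2|$ shares. Suppose the initial distance to $h_\beta$ is at most $6\sigma/\gamma$. Then $|s(H)+\beta/2|\le\sigma$ after $m$ such moves and at all later times. Among $2m$ fair steps $\pm\beta/2$, at least $m$ have the appropriate direction with probability at least $1/2$.

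Apply this to $S(b')$ in the preliminary walk. Apply it to $S(b)$ in the first $2m$ steps of the main phase, where Lemma 6 bounds the initial distance. With probability at least $1/4$, from then on $s(H(b'))\le-5\sigma$ and $s(H(b))\ge-3\sigma$. On this event $\Gamma\ge(2\sigma-1)/\gamma\ge K/24$, which proves (7).

Each strategy trades at most $B$ shares per period. Their total volume, including the periods of constant price, is at most $2mB+12\sigma/\gamma=O(K)$. So $\Lambda=O(BK)$. Since $X\sqrt n=\Omega(L)$ and $L\ge C_1B/2$, inequality (8) gives regret $\Omega(KL)$ for large $C_1$. This suffices because $L+K\le2L$.

*Case 2: $L<C_1K$.* Now $K\ge(C/C_1)B/\sqrt\gamma$. For large $C$, the number

$$r=\min\{c_2K/10,\ M/200,\ \nabla\sqrt T\}$$

is therefore at least $B\sqrt{3/\gamma}$. It suffices to prove regret $\Omega(Kr)$.

Move from $(X,n)=(B,\lceil2/\gamma\rceil)$ to $(\nabla,T)$ by increasing one coordinate by one at a time. Each step at most doubles $X\sqrt n$, so some pair satisfies $r/2\le X\sqrt n\le r$. Use this pair with no preliminary walk, and take $b=1$ and $b'=B$.

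By (4), $\Delta\Gamma_t$ is the projection of $P_t$ onto the window of $S(b)$ minus its projection onto the window of $S(b')$. It is at least

$$-\big(s(H_{t-1}(b))-s(H_{t-1}(b'))\big)\ge-\gamma\Gamma_{t-1}-2 .$$

If $H_{t-1}(b')\le0$ and $x_t=-X$, the second projection is the lower edge of its window, and this bound improves by $W=B-1$.

In the unstopped walk, $H_{t-1}(0)$ is an odd function of the moves, so its law is symmetric. Lemma 6 gives $H_{t-1}(b')\le H_{t-1}(0)$. The improvement thus occurs with probability at least $1/4$. Since $W\ge11$,

$$\mathbb E\Gamma_t\ge(1-\gamma)\mathbb E\Gamma_{t-1}+\frac W4-2\ge(1-\gamma)\mathbb E\Gamma_{t-1}+\frac W{15}.$$

Hence $\mathbb E\Gamma_t\ge(1-1/e)K/15$ for $t\ge1/\gamma$. As $n\ge2/\gamma$, this proves (7).

By Lemma 6, each strategy trades at most $2X$ shares per period of the main phase. This contributes at most $4X^2n$ to $\Lambda$. Once the price is constant, each inventory moves monotonically toward zero, by at most $X$ per period and $X/\gamma$ in total. This contributes at most $X^2/\gamma$. Therefore $\Lambda\le5X^2n$, and (8) gives

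$$\mathbb E\,\mathrm{reg}\ge X\sqrt n\,\big(c_2K-5X\sqrt n\big)\ge c_2Kr/4 .\qquad\square$$

**Proof of Corollary 15.** The enlarged class contains the original one, so the lower bound carries over.

For the upper bound, the proof of Lemma 6 compares the two window edges separately. It shows that $H_t$ is $(2/\gamma)$-Lipschitz in $(\alpha,\beta)$ for the maximum norm, and that $|H_t|\le\nabla/\gamma$.

Define $e_t$ using the interval $[-\lfloor B/\gamma\rfloor,\lfloor B/\gamma\rfloor]$. Then $|y_t|\le2B+|e_{t-1}|$. Whenever $e_{t-1}\ne0$, the integer $y_t$ is nonzero and has the opposite sign. So Lemma 7 holds with $2B$ in place of $B$.

Use a tree that halves both coordinates at each node. Each node has at most four children, so Lemma 8(b) holds with $5$ in place of $\frac92$. The proof of Theorem 12 now gives the same bounds up to absolute constants, with $|h_t|\le\nabla/\gamma+K/2\le2\nabla/\gamma$. □
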